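# Optimality and Uniqueness of Minwise Hashing at Vanishing False-Positive Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under b-bit minwise hashing, two sparse sets of resemblance $R$ collide with probability about $R+(1-R)2^{-b}$. We ask whether any other hashing scheme can improve the leading term $R$, and show that none can. If disjoint sets collide with probability tending to zero, and the universe is much larger than the square of the set sizes, then sets of resemblance $R$ collide with probability at most $R+o(1)$ on average. This holds for every fixed $R$ and all set sizes, even if the scheme is tuned to these values and hashes the two sets differently. For schemes that return an element of the set, the error depends only on the ratio of the squared set sizes to the universe size.

We also prove uniqueness for sets of equal size. In the same limit, a hash function that nearly attains the bound at a single resemblance in $(0,1)$ agrees on almost all sets with a relabeled minwise hash.

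## 1. INTRODUCTION

Large collections of sets are routinely hashed so that similar sets receive the same label. The label may select a bucket in a search index, a machine in a cluster, or one sample of a sketch. Unrelated sets should seldom share a label, and overlapping sets should share one as often as possible.

For $S_1,S_2\subseteq\Omega=\{0,\dots,D-1\}$, overlap is measured by the *resemblance*

$$R=\frac{a}{f_1+f_2-a},\qquad f_1=|S_1|,\quad f_2=|S_2|,\quad a=|S_1\cap S_2|.$$

### 1.1 Minwise and b-Bit Minwise Hashing

Broder's minwise hashing [5] labels $S$ by $\min(\pi(S))$ for a random permutation $\pi$. Its collision probability is $R$. Li and König [14] keep only the lowest $b$ bits of this value. For sparse sets their main formula becomes

$$\Pr(\text{collision})=R+(1-R)2^{-b}. \tag{1}$$

The label is now no longer an element of the set, and disjoint sets collide at the *false-positive rate* $2^{-b}$.

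Li and König regard (1) as a new family of locality sensitive hashing (LSH), and they compare it with several other families. These comparisons suggest a question about all families at once. When false positives are rare, how often can overlapping sets be made to collide?

For one hash function on sets of equal size $n$, the standard eigenvalue argument bounds the answer by

$$\frac an=\frac{2R}{1+R}.$$

This leaves room to nearly double the collision probability at small $R$. No bound for individual buckets can remove that room, because the bucket of all sets containing a given element retains a fraction $a/n$ of its neighbors.

### 1.2 The Limit for Arbitrary Schemes

We prove that, in a large universe, the limiting answer is $R$. For equal sizes, we also prove that minwise hashing is essentially the only hash function that attains it.

The proof first treats schemes that return an element of the set. We condition on all common elements but one and use the scheme itself to rank the universe. Each element outside the intersection then accounts for its own event of disagreement, and these events are disjoint. For an arbitrary scheme, we show that almost every collision depends on a common element without which the label would be very unlikely. That element plays the role of the returned element.

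### 1.3 Related Work

The closest work concerns *samplers*, which must return an element of the set. Bavarian et al. [3] proved that minwise hashing is an optimal sampler in the worst case, using two independent dense random sets as the hard instance. They left open the finer problem for positively correlated sets. Angel and Spinka [2] treated the extreme overlaps $a=1$ and $a=n-1$. Our Theorems 2 and 4 settle the finer problem for all sizes and overlaps in a large universe, and for positively correlated product distributions. Moulton and Jiang [15] proved that no sampler improves on one pair of sets without losing on another. Broder and Mitzenmacher [6] characterized the samplers whose collision probability is exactly $R$ on all pairs.

For general hash functions, O'Donnell, Wu and Zhou [16] used eigenvalue arguments to bound LSH exponents. Charikar [7] and Chierichetti et al. [8] ruled out particular similarity measures. Christiani and Pagh [9] and Ahle and Knudsen [1] improved on the search exponent of minwise hashing with filters, which may give a set many labels or none. Pagh, Stöckel and Woodruff [17] studied the storage cost of b-bit minwise hashing up to constant factors.

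We use several known ideas. Inequality (5) is the necessary condition in Border's theorem on auctions [4], and a version of it drives [3]. That small stable sets owe their stability to a few elements is the theme of Bourgain's theorem [10] and of [12, 13]. Lemma 4 is the form we need, and its proof varies an exponent with time as in Gross [11]. Section 5 uses an approximate form of the weak axiom of revealed preference.

## 2. THE FUNDAMENTAL RESULTS

Fix integers $1\le a\le f_1\le f_2$ with $a<f_2$, so that $0<R<1$. A *scheme* is a random pair $(h_1,h_2)$ of functions that assign labels to the $f_1$-subsets and the $f_2$-subsets of $\Omega$. It may depend on $f_1,f_2,a,D$. Define

$$P_j=\Pr\big(h_1(S_1)=h_2(S_2)\big),\qquad \kappa=\frac{(f_1+f_2)^2}{D},$$

where $(S_1,S_2)$ is uniform among pairs with these sizes and $|S_1\cap S_2|=j$. Any guarantee that holds for every pair also holds for these averages.

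**THEOREM 1.** *For every scheme with $\delta=P_0+\kappa<1$,*

$$P_a\le R+71\exp\left(-\frac{1-R}{16}\sqrt{\ln\frac1\delta}\right).$$

The set sizes enter only through $R$ and $\kappa$. We have not optimized the constants, and the bound is informative only for extremely small $\delta$. Samplers admit a much smaller error.

**THEOREM 2.** *If $h_1(S_1)\in S_1$ and $h_2(S_2)\in S_2$ always, then $P_a\le R+\kappa$.*

**THEOREM 3.** *For all $\eta,\gamma>0$ there is $\delta>0$ with the following property. Let $f_1=f_2=n$ and $\eta\le R\le1-\eta$. Suppose a fixed function $h=h_1=h_2$ satisfies*

$$P_0+\kappa\le\delta,\qquad P_a\ge R-\delta.$$

*Then there are a permutation $\pi$ of $\Omega$ and a map $\varphi$ such that $h(S)=\varphi(\min(\pi(S)))$ for all but a fraction $\gamma$ of the $n$-subsets $S$.*

### 2.1 Independent Points

Split $[0,1)$ into $D$ equal cells, one for each element of $\Omega$. A tuple of points in distinct cells receives the label of the corresponding set. All other tuples receive one fixed label.

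Put $\alpha=f_1-a$ and $\beta=f_2-a$. Let $U,V,W$ consist of $a,\alpha,\beta$ independent uniform points, and set

$$X=(U,V),\qquad Y=(U,W).$$

The points of $U$ are *common* and the others are *private*. Let $C$ be the event $h_1(X)=h_2(Y)$, and let $Q=\Pr(C)$. Let $Q_0$ be the collision probability of two independent tuples. Except with probability at most $\kappa$, all points lie in distinct cells. Hence

$$Q\ge P_a-\kappa,\qquad Q_0\le P_0+\kappa. \tag{2}$$

We also have

$$R=\frac a{a+\alpha+\beta},\qquad \alpha\le\beta,\qquad \frac\beta{f_2}\ge\frac{1-R}2. \tag{3}$$

We will use a standard fact. If $F$ is a symmetric function of $n$ i.i.d. variables, then

$$\mathrm{Var}\big(\mathbf E[F\mid\text{the first }j\text{ variables}]\big)\le\frac jn\,\mathrm{Var}(F). \tag{4}$$

Indeed, in the Hoeffding decomposition, conditioning multiplies the variance at degree $d\ge1$ by $\binom jd/\binom nd\le j/n$.

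The hash functions are fixed in all proofs until we average over the scheme.

## 3. SCHEMES THAT RETURN AN ELEMENT

Write $U=(U',x)$. A *marking rule* for $X$ sees $U'$ and marks at most one of the $\alpha+1$ points $(x,V)$, treating these points symmetrically. It depends on points only through their cells, and it may use private coins. Marking rules for $Y$ are defined in the same way.

**LEMMA 1.** *For any two marking rules,*

$$(\alpha+\beta)\Pr(\text{both mark }x)\le\Pr(\text{some private point is marked}).$$

*Proof.* Condition on $U'$. Let $p(x)$ and $q(x)$ be the probabilities, given $x$, that $X$ and $Y$ mark $x$. Both mark it with probability $\int pq$.

Sort the cells in decreasing order of $p$. This gives a measure-preserving *rank map* $\rho_1$ of $[0,1)$ and a nonincreasing function $p^*$ with $p=p^*\circ\rho_1$. Define $\rho_2$ and $q^*$ similarly.

The tuple $Y$ marks a point of $\rho_2$-rank below $\tau$ with probability $(\beta+1)\int_0^\tau q^*$. It has such a point available with probability $1-(1-\tau)^{\beta+1}$. Thus

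$$\int_0^\tau q^*(y)\,dy\le\int_0^\tau(1-y)^\beta\,dy\qquad(0\le\tau\le1). \tag{5}$$

The function $p^*$ is a nonnegative combination of indicators of intervals $[0,\tau)$. The rearrangement inequality and (5) therefore give

$$\int pq\le\int p^*q^*\le\int_0^1p^*(y)(1-y)^\beta\,dy. \tag{6}$$

For $v\in V$ and $w\in W$, define the events

$$E_v:\quad X\text{ marks }v,\text{ and }\rho_1(v)<\rho_2(w')\text{ for all }w'\in W;$$
$$E_w:\quad Y\text{ marks }w,\text{ and }\rho_2(w)<\rho_1(v')\text{ for all }v'\in V.$$

By symmetry, $X$ marks $v$ with probability $p(v)$ given $v$. Since $W$ is independent of $X$, the right side of (6) equals $\Pr(E_v)$. Likewise $\Pr(E_w)\ge\int pq$.

These $\alpha+\beta$ events are disjoint, because each tuple marks at most one point, while $E_v$ and $E_w$ require opposite inequalities. On each of them a private point is marked. □

*Proof of Theorem 2.* Let each tuple pick the point that represents its returned element. If its cells repeat, let it pick one of its points uniformly at random. Let $A$ be the probability that $X$ and $Y$ pick the same point, and let $\nu$ be the probability that they pick two different common points.

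Mark the pick whenever it lies outside $U'$. Both tuples mark $x$ with probability $A/a$, so Lemma 1 gives $(\alpha+\beta)A/a\le1-A-\nu$. That is,

$$A\le R(1-\nu). \tag{7}$$

Finally, $P_a\le A+\kappa$. Average over the scheme. □

Inequality (7) holds for any symmetric rules that pick one point, including rules with private coins. We will use it again in Section 5.

## 4. ARBITRARY SCHEMES

For a label $\ell$ and a tuple $T$ of at most $f_2$ points, let $G_\ell(T)$ be the probability that $h_2$ returns $\ell$ when $T$ is completed by independent uniform points. Write $L=h_2(Y)$. Given $X$, the probability of $C$ is $G_{h_1(X)}(U)$. Hence, for all $t>0$,

$$\Pr\big(C,\ G_L(U)<t\big)\le t. \tag{8}$$

Fix thresholds $0<t\le1/2$ and $0<s\le t/2$. Call a point $x\in U$ a *pivot of $U$ for $\ell$* if

$$G_\ell(U)\ge t\quad\text{and}\quad G_\ell(U-x)\le s.$$

Let $N$ be the number of pivots of $U$ for $L$.

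### 4.1 Counting Pivots

Given a tuple $U'$ of $a-1$ points, let $B_\ell=B_\ell(U')$ be the set of all $x$ that are pivots of $(U',x)$ for $\ell$. Write $|B_\ell|$ for its measure.

**LEMMA 2.** *For every $U'$,*

$$|B_\ell|\le\frac{4s}{\beta t^2},\qquad \sum_\ell|B_\ell|\le\frac4{\beta t^2}.$$

*Proof.* If $B_\ell$ is nonempty, then $G_\ell(U')\le s\le t/2$. As a function of $x$, the quantity $G_\ell(U',x)$ has mean $G_\ell(U')$. By (4), its variance is at most $G_\ell(U')/(\beta+1)$. Chebyshev's inequality gives $|B_\ell|\le4G_\ell(U')/(\beta t^2)$. Both claims follow, since $\sum_\ell G_\ell(U')=1$. □

**LEMMA 3.**

$$Q+(1-R)\Pr(C,\ N\ge2)\le R+t+\frac{64s}{t^4}+\Pr(C,\ N=0).$$

*Proof.* Let $X$ mark a point of $(x,V)$ if it is the only one of these points in $B_{h_1(X)}(U')$. Let $Y$ do the same with $(x,W)$ and $B_{h_2(Y)}(U')$. Let $m$ be the probability that both mark $x$.

Suppose $C$ occurs and a private point is marked. Then $B_L$ is nonempty and does not contain $x$, which forces $G_L(U)<t$. By Lemma 1 and (8),

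$$(\alpha+\beta)m\le1-Q+t. \tag{9}$$

If $C$ occurs and $x\in B_L$, then both tuples mark $x$ unless a private point also lies in $B_L$. A union bound over labels and private points, followed by Lemma 2, gives

$$\Pr(C,\ x\in B_L)\le m+(\alpha+\beta)\,\mathbf E\sum_\ell|B_\ell|^2\le m+\frac{32s}{\beta t^4}.$$

The left side equals $\mathbf E[N1_C]/a$. Multiply by $(1-R)a=R(\alpha+\beta)\le2\beta$ and use (9):

$$(1-R)\,\mathbf E[N1_C]\le R(1-Q)+t+\frac{64s}{t^4}.$$

To finish, substitute $\mathbf E[N1_C]\ge Q-\Pr(C,N=0)+\Pr(C,N\ge2)$. □

### 4.2 Almost Every Collision Has a Pivot

Reveal the common points one at a time. The probability of the eventual label starts out tiny and, on most collisions, ends above $t$. We show that it can rarely do so without one very large jump, and that the point causing the jump is usually a pivot.

**LEMMA 4.** *For every $0<\delta<1$,*

$$\Pr(C,\ N=0)\le\frac{Q_0}{\sqrt\delta}+2t+2\exp\left(-\frac{(1-R)^2\ln(1/\delta)}{40\ln(1/(st))}\right).$$

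*Proof.* Put $n=f_2$ and $K=1/(st)\ge8$. Write $Y=(y_1,\dots,y_n)$, with the points of $U$ first. For a fixed label $\ell$, the sequence $M_j=G_\ell(y_1,\dots,y_j)$ is a martingale in $[0,1]$. It starts at $g_\ell=\Pr(L=\ell)$. Let $J_\ell$ be the first $j$ with $M_j>KM_{j-1}$, or $\infty$ if there is none.

On $C\cap\{N=0\}$, at least one of the following holds:

1. $g_L>\sqrt\delta$;
2. $G_L(U)<t$;
3. $J_L\le a$ and $G_L(U-y_{J_L})>s$;
4. $g_L\le\sqrt\delta$, $J_L>a$ and $G_L(U)\ge t$.

**Cases 1 and 2.** Since $Q_0=\mathbf E\,g_{h_1(X)}$, Case 1 occurs together with $C$ with probability at most $Q_0/\sqrt\delta$. Case 2 contributes at most $t$ by (8).

**Case 3.** For $j\le a$ we have $\mathbf E[G_\ell(U-y_j)\mid y_1,\dots,y_j]=M_{j-1}$. By Markov's inequality,

$$\Pr\big(J_\ell=j,\ G_\ell(U-y_j)>s\big)\le\frac{\mathbf E[1\{J_\ell=j\}M_{j-1}]}s\le\frac{\mathbf E[1\{J_\ell=j\}M_j]}{Ks}.$$

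The last expression equals $t\Pr(J_\ell=j,\ L=\ell)$. Summing over $j$ and $\ell$ bounds Case 3 by $t$.

**Case 4.** Condition on $y_1,\dots,y_j$, where $j<a$ and $M_j>0$. Put $\xi=M_{j+1}/M_j$, so that $\mathbf E\xi=1$.

Given also $L=\ell$, the remaining $n-j$ points have relative entropy $\ln(1/M_j)$ with respect to the uniform product measure. Each has marginal density $\xi$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore

$$\mathbf E[\xi\ln\xi]\le\frac{\ln(1/M_j)}{n-j}. \tag{10}$$

For $0<\theta\le1/(5\ln K)$ and all $z\ge0$,

$$z^{1+\theta}1\{z\le K\}\le1+(1+\theta)(z-1)+\tfrac32\theta\,(z\ln z-z+1). \tag{11}$$

For $z>K$ this holds because the right side is positive. For $z\le K$, the two sides have the same value and derivative at $1$. Their second derivatives satisfy $\theta(1+\theta)z^{\theta-1}\le3\theta/(2z)$, since $(1+\theta)K^\theta\le1.2\,e^{1/5}<3/2$.

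Define

$$\theta_j=\frac1{5\ln K}\left(\frac\beta{n-j}\right)^2,\qquad Z_j=M_j^{1+\theta_j}1\{J_\ell>j\}\qquad(0\le j\le a).$$

For $j<a$ we have $n-j\ge2$, so

$$\frac{\theta_j}{\theta_{j+1}}=\left(1-\frac1{n-j}\right)^2\le1-\frac3{2(n-j)}.$$

Combining this with (10), (11) and $M_j\le1$ gives

$$\mathbf E[Z_{j+1}\mid y_1,\dots,y_j]\le1\{J_\ell>j\}\,M_j^{1+\theta_{j+1}}\exp\left(\frac{3\theta_{j+1}\ln(1/M_j)}{2(n-j)}\right)\le Z_j.$$

If $M_j=0$, then $Z_j=Z_{j+1}=0$ almost surely. Thus $\mathbf EZ_a\le g_\ell^{1+\theta_0}$, and

$$\Pr(L=\ell,\ J_\ell>a,\ M_a\ge t)=\mathbf E\big[M_a1\{J_\ell>a,\ M_a\ge t\}\big]\le t^{-\theta_a}g_\ell^{1+\theta_0}.$$

Here $t^{-\theta_a}\le e^{1/5}<2$. Summing over labels with $g_\ell\le\sqrt\delta$ bounds Case 4 by $2\delta^{\theta_0/2}$. Finally, (3) gives $\theta_0\ge(1-R)^2/(20\ln K)$. □

### 4.3 Proof of Theorem 1

Put $\Lambda=\ln(1/\delta)$, $t=\exp(-(1-R)\sqrt\Lambda/16)$ and $s=t^5$. If $t>1/2$ there is nothing to prove. Otherwise $\Lambda>1$, and hence $\kappa\le\delta\le\sqrt\delta\le t$.

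The exponential in Lemma 4 equals $\exp(-(1-R)\sqrt\Lambda/15)\le t$. Lemmas 3 and 4 give

$$Q\le R+69t+Q_0/\sqrt\delta.$$

Average over the scheme and apply (2). This yields $P_a\le R+69t+\sqrt\delta+\kappa\le R+71t$. □

## 5. UNIQUENESS

Suppose Theorem 3 fails for some $\eta$ and $\gamma$. Take a sequence of counterexamples with $\delta\to0$. Passing to a subsequence, assume that either $(n,a)$ is constant or $n\to\infty$. All limits below are along this sequence. We have $a\ge\eta n$, $\beta\ge\eta n/2$ and $Q\ge R-o(1)$.

We will twice use the following inequality for nonnegative numbers $u_i$ with sum $u$:

$$(u-\max_iu_i)^2\le u\,(u-\max_iu_i)\le\sum_{i\ne j}u_iu_j. \tag{12}$$

### 5.1 Extracting a Sampler

Put $t=1/\ln(1/\delta)$. Call a pivot *weak* when $s=t^5$ and *strong* when $s=t^8$. Every strong pivot is also weak. Call an $a$-subtuple of $X$ *sharp* if it has exactly one weak pivot for the label $h(X)$, and that pivot is strong. Lemma 4 with $s=t^8$ and Lemma 3 with $s=t^5$ give

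$$\Pr(C,\ U\text{ is not sharp})\to0. \tag{13}$$

Consider two $a$-subtuples $T,T'$ of $X$ at fixed positions. Suppose both are sharp, and the pivot $x$ of $T$ is not the pivot of $T'$. Then $G_{h(X)}(T'-x)>t^5$, where $T'-x$ means $T'$ if $x\notin T'$.

Fix the position of $x$ and condition on all other points. At most $t^{-5}$ labels $\ell$ satisfy $G_\ell(T'-x)>t^5$. For each of them, Lemma 2 shows that $x$ is a strong pivot of $T$ with probability at most $4t^6/\beta$. Summing over the $a$ positions,

$$\Pr(T,T'\text{ are sharp with different pivots})\le4at/\beta\to0. \tag{14}$$

Let $u_x$ be the fraction of $a$-subtuples of $X$ that are sharp with pivot $x$. Let $\sigma(X)$ be a point maximizing $u_x$, with ties broken uniformly by private coins. By symmetry, (12) and (14),

$$\Pr\big(U\text{ is sharp and its pivot is not }\sigma(X)\big)=\mathbf E\Big[\sum_xu_x-\max_xu_x\Big]\to0.$$

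The same holds for $Y$. Together with (13), this gives $\Pr(C,\ \sigma(X)\ne\sigma(Y))\to0$.

For two random $n$-tuples sharing $m$ points, let $A_m$ be the probability that $\sigma$ picks the same point. Let $\nu_m$ be the probability of a *conflict*, meaning that the picks are two different common points. We have shown $A_a\ge Q-o(1)\ge R-o(1)$. Inequality (7) now implies

$$A_a=R-o(1),\qquad \nu_a\to0,\qquad \Pr\big(\sigma(X)=\sigma(Y),\ \text{not }C\big)\to0. \tag{15}$$

### 5.2 Conflicts Are Rare at Every Overlap

We claim that if $a\ge2$, then $\max_{m\le n}\nu_m\to0$.

Given an $a$-tuple $U$, let $z(U)$ be the point of $U$ most likely to be picked from a random completion. By (12), a point of $U$ other than $z(U)$ is picked with probability at most $\sqrt{\nu_a}$.

Suppose two tuples share $m\ge a$ points and conflict. A random $a$-subtuple $U$ of their common part contains both picks with probability at least $a(a-1)/n^2\ge\eta^2/2$. In that case one of the picks differs from $z(U)$. Hence

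$$\nu_m\le4\sqrt{\nu_a}/\eta^2\qquad(m\ge a).$$

For smaller overlaps, let $Z$ be an $n$-tuple with $X\cap Y\subseteq Z\subseteq X\cup Y$. If $X$ and $Y$ conflict, both picks lie in $Z$. If $\sigma(Z)$ equals one of these picks, then $Z$ conflicts with the other tuple. Otherwise $Z$ conflicts with a tuple that contains $\sigma(Z)$. Therefore

$$\nu_{n-d-d'}\le\nu_{n-d}+\nu_{n-d'}\qquad(d+d'\le n).$$

Every $d\le n$ is a sum of at most $\lceil2/\eta\rceil$ integers between $0$ and $\beta=n-a$. The claim follows.

### 5.3 The Sampler Follows a Ranking

Let $p(x)$ be the probability that $\sigma$ picks $x$ from a random completion of the single point $x$. Then $\int p=1/n$. Put $I=n\int p^2$. We first show

$$I\ge\frac n{2n-1}-o(1). \tag{16}$$

If $a=1$, then $n$ is constant and $I=nA_1$, so (16) follows from (15).

Let $a\ge2$, so that $n\ge3$. If $n$ is constant, take $k=n$. If $n\to\infty$, fix any $k\ge3$. Split a tuple into $k$ blocks of size $m=\lfloor n/k\rfloor$ and a remainder. The pick lies in the remainder with probability $o(1)$.

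For two blocks $Z,Z'$, let $w(Z,Z')$ be the probability that the pick from a random completion of $(Z,Z')$ lies in $Z$. Say that $Z$ *beats* $Z'$ if $w(Z,Z')>w(Z',Z)$, breaking ties lexicographically. Then

$$\Pr(\sigma\in Z,\ Z'\text{ beats }Z)\le\mathbf E\min\{w(Z,Z'),w(Z',Z)\}\le\sqrt{\nu_{2m}}\to0.$$

So, with probability $1-o(1)$, the block containing the pick is a *winner*: it beats the other $k-1$ blocks.

Suppose a tournament has $r\ge4$ players and every $r-1$ of them have a winner. Then the whole tournament has a winner. Otherwise, for each player $z$, the winner among the others loses to $z$ alone. These $r$ winners are distinct, so everyone loses exactly once. That gives $\binom r2=r$, a contradiction.

By induction and a union bound over $k$-subsets, $2k-1$ independent blocks have a winner with probability $1-o(1)$. Now take two tuples that share exactly one block. With probability $1/(2k-1)-o(1)$, the shared block is the overall winner and both picks lie in it. Since $\nu_m\to0$,

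$$A_m\ge\frac1{2k-1}-o(1).$$

On the other hand, fix one common point $x$ and apply (4) to the other $n-1$ points. This gives

$$A_m\le m\int\left(p^2+\frac{m-1}{n-1}\,p\right)=\frac mn\left(I+\frac{m-1}{n-1}\right).$$

For constant $n$ we have $m=1$, and (16) follows. For $n\to\infty$ we obtain $\liminf I\ge k/(2k-1)-1/k$ for every $k\ge3$, which again gives (16).

Let $\rho$ be the rank map of $p$, and put $\lambda(y)=(1-y)^{n-1}$. Inequality (6), applied with one common point, yields

$$I\le n\int p^*\lambda=\mathbf E\,\lambda(\rho(\sigma(X))).$$

Let $y_{(1)}<y_{(2)}$ be the two smallest ranks in $X$. Since $\mathbf E\lambda(y_{(1)})=n/(2n-1)$, (16) shows that the nonnegative variable $\lambda(y_{(1)})-\lambda(\rho(\sigma(X)))$ has mean tending to zero.

Call the point of smallest rank the *first* point. If $\sigma(X)$ is not first, the variable above is at least

$$\lambda(y_{(1)})-\lambda(y_{(2)})\ge\Theta_1(1-\Theta_2),$$

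where $\Theta_1=(1-y_{(1)})^n$ and $\Theta_2=\lambda(y_{(2)})/\lambda(y_{(1)})$ are independent and uniform on $[0,1]$. This lower bound is almost surely positive, and its law does not depend on $n$. Hence $\sigma$ picks the first point with probability $1-o(1)$.

### 5.4 The Label Depends Only on the First Point

Let $E$ be the event that the first point of $X\cup Y$ is common. It has probability $R\ge\eta$ and is independent of that point's value. By (15) and Section 5.3, $\Pr(\text{not }C\mid E)\to0$.

Let $c_\ell(x)$ be the probability that $h(X)=\ell$ given that the first point of $X$ is $x$. Let $\varphi(x)$ be a most likely label, and put $e(x)=1-\max_\ell c_\ell(x)$. Given $E$ and the first point $x$, all other points are i.i.d. uniform on the larger ranks. Applying (4) to the indicator of each label,

$$\Pr(\text{not }C\mid E,x)\ge\left(1-\frac{a-1}{n-1}\right)\Big(1-\sum_\ell c_\ell(x)^2\Big)\ge\frac\eta2\,e(x).$$

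The smallest rank in $X\cup Y$ has density

$$(2n-a)(1-y)^{2n-a-1}\ge(1-y)^n\cdot n(1-y)^{n-1}.$$

The last factor is the density of the smallest rank in $X$. Thus the first point $x$ of $X$ satisfies $\mathbf E[\Theta_1e(x)]\to0$. As $\Theta_1$ is uniform and $e\le1$, we get $\mathbf E\,e(x)\to0$. That is, $h(X)=\varphi(x)$ with probability $1-o(1)$.

The map $\rho$ permutes the cells, so it defines a permutation $\pi$ of $\Omega$. When the cells of $X$ are distinct, the offset of $x$ within its cell is uniform and independent of the underlying set. Fixing the best offset makes $\varphi$ a function of $\min(\pi(S))$ that agrees with $h$ on a fraction $1-o(1)$ of the sets. This contradiction proves Theorem 3. □

## 6. EXTENSIONS AND APPLICATIONS

### 6.1 Resemblance Is the Largest Hashable Similarity

Let $\mathrm{Sim}(f_1,f_2,a)$ be a similarity measure that vanishes on disjoint sets. Suppose that, for arbitrarily large $D$, it is the collision probability of some scheme, symmetric or not. Theorem 1 with $P_0=0$ and $D\to\infty$ gives the exact inequality

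$$\mathrm{Sim}(f_1,f_2,a)\le R.$$

More generally, suppose the collision probabilities lie between $\mathrm{Sim}/c$ and $\mathrm{Sim}$. Then $c\ge\mathrm{Sim}/R$, even if the scheme serves only one pair of sizes. This applies to the cosine, Dice and containment measures.

### 6.2 b-Bit Labels

Fix $f_1,f_2,a$ and let $D\to\infty$. Among schemes with $b$-bit labels and false-positive rate at most $2^{-b}+o(1)$, the best collision probability is asymptotically between

$$R+(1-R)2^{-b}\qquad\text{and}\qquad R+71\,e^{-(1-R)\sqrt b/20}.$$

The lower bound is (1), and the upper bound follows from Theorem 1. So b-bit minwise hashing is optimal in the limit $b\to\infty$. In particular, if all $n$-subsets of a large universe are spread evenly over many machines, at most a fraction $R+o(1)$ of the pairs of resemblance $R$ share a machine.

### 6.3 Samplers on Dense Data

For samplers, the rank argument also works without a large universe. Suppose each element independently lies in both sets, only in $S_1$, only in $S_2$, or in neither, with probabilities $\mu_{11},\mu_{10},\mu_{01},\mu_{00}$. A sampler returns nothing on the empty set.

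**THEOREM 4.** *Suppose $0<\mu_{00}<1$ and $\mu_{00}\mu_{11}\ge\mu_{01}\mu_{10}$. For every $D$, two samplers return the same element with probability at most $\mu_{11}/(1-\mu_{00})$. Minwise hashing attains this bound up to the factor $1-\mu_{00}^D$.*

*Proof.* Write $S_1=U\cup V$ and $S_2=U\cup W$, where $U,V,W$ are independent random subsets with densities $c,u,w$ given by

$$1-u=\frac{\mu_{00}}{\mu_{00}+\mu_{10}},\qquad 1-w=\frac{\mu_{00}}{\mu_{00}+\mu_{01}},\qquad (1-c)(1-u)(1-w)=\mu_{00}.$$

The hypotheses ensure $0\le c<1$. Fix the samplers and condition on $U$. For $i\notin U$, let $p_i$ and $q_i$ be the probabilities that $i$ is returned from $S_1\cup\{i\}$ and from $S_2\cup\{i\}$. Put $\Sigma=\sum_{i\notin U}p_iq_i$.

Rank these elements from $0$ upward, separately by decreasing $p_i$ and by decreasing $q_i$. As in (5), $\sum_{j<k}q_j^*\le\sum_{j<k}(1-w)^j$ for all $k$, and similarly for $p^*$ with $u$. Hence, as in (6),

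$$\Sigma\le\sum_jp_j^*(1-w)^j,\qquad \Sigma\le\sum_jq_j^*(1-u)^j.$$

Consider two events:

- For some $j$, the first sampler returns the element of $p$-rank $j$, and $W$ has no element of $q$-rank below $j$.
- For some $j$, the second sampler returns the element of $q$-rank $j$, and $V$ has no element of $p$-rank at most $j$.

They are disjoint, and their conditional probabilities are at least $u\Sigma$ and $w(1-u)\Sigma$. Both exclude agreement on an element of $U$, which has unconditional probability $\frac c{1-c}\mathbf E\Sigma$. Therefore

$$\left(\frac c{1-c}+u+w-uw\right)\mathbf E\Sigma\le1.$$

The total probability of agreement is

$$\left(\frac c{1-c}+uw\right)\mathbf E\Sigma\le\frac{c+(1-c)uw}{c+(1-c)(u+w-uw)}=\frac{\mu_{11}}{1-\mu_{00}}.$$

Minwise hashing agrees exactly when the union is nonempty and its first element is common. This gives the last statement. □

## 7. CONCLUSION

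In a large universe and at a vanishing false-positive rate, no hashing scheme makes sets collide more often, on average, than their resemblance. For sets of equal size, near-optimality at one resemblance already forces a hash function to be close to a relabeled minwise hash.

We have not determined the best collision probability for a fixed small $b$, and Theorem 1 gives no numerical information for $b\le64$. We expect its error term can be reduced to a power of $\delta$. We also leave open uniqueness for unequal sizes or for two different hash functions.
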